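# Beyond Exact Exclusion: How Log Reuse Amplifies Context Effects in Priced Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

One log of priced menus can evaluate exponentially many lending policies if unchosen offers have no effect on default. We determine how much of this reuse survives when they can move default probabilities by up to $\eta$. Applicants have two-dimensional linear types, and the targets are all submenus of a catalogue of $m$ priced offers. Let the desired error $\varepsilon$ be small but above a constant multiple of $\eta$.

If types have a bounded density on a known convex set and $m\ge\varepsilon^{-3/2}$, the worst catalogue requires $\exp(\Theta(\eta/\varepsilon^{3/2}))$ applicants, up to a factor polynomial in $m/\varepsilon$. The lower bound allows adaptive designs and uses a known uniform type law. Without a density bound, the worst-case exponent for frozen logs is $m(\eta/\varepsilon)^{3/2}$, up to a factor $\log^{5/2}(\varepsilon/\eta)$. In both lower bounds, all duplicate menus have equal default masses. Amplification disappears at zero prices. Under the density bound, it also disappears when extra calibration offers surround the catalogue.

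## 1 Introduction

A lender that recommends routes to approval must decide which offers to display. Trying every menu is expensive, so it would like to evaluate them all from one experiment. Vo et al. (2026) study off-policy evaluation, or OPE, under such local disclosure. Anonymous (2027) adds prices. An applicant of hidden type $\theta=(V,\Gamma)$ values an offer with approval probability $p_a$, burden $d_a$ and transfer $t_a$ at

$$Vp_a-\Gamma d_a-t_a. \tag{1}$$

That paper reuses outcomes across menus through an exclusion restriction: the rest of the menu does not affect default on the chosen offer. Its Corollary 2 shows that a violation of size $\eta$ adds at most $\eta$ to the error. The corollary assumes a *direct basis*, in which target regions are assembled from disjoint logged cells with nonnegative weights. Its Proposition 5 tests exclusion by comparing duplicate menus, which attract the same types to an offer.

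Reuse can also require subtraction. The priced-menu experiment in that paper reconstructs one region with coefficients $(1,1,-1)$, for which the triangle inequality gives only $3\eta$. Larger menus call for longer signed sums.

Can a better design or estimator keep the error at $O(\eta)$ without a direct basis? We show that in general it cannot, unless the log is exponentially large. Our results are as follows.

- **Bounded type density.** Theorems 1 and 3 give matching exponents $\eta/\varepsilon^{3/2}$ for large catalogues. In the range of Corollary 1, the minimax error from $N$ applicants is $\Theta((\eta/\log N)^{2/3})$.
- **Unrestricted type density.** Theorems 2 and 4 show that frozen logs of polynomial size amplify small context effects by a worst-case factor $m^{2/3}$, up to logarithms. The general bound for misspecified linear models gives order $m$ even for a single offer.
- **Detection and remedy.** Both lower bounds also apply to policy selection, and duplicate menus cannot detect the violations behind them. Proposition 1 gives two conditions that restore error close to $\eta$ at polynomial cost.

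## 2 Priced OPE under Approximate Exclusion

We use the lending interaction of Anonymous (2027), restricted to one stratum of initially rejected applicants. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Problem formulation

**Catalogue and menus.** A catalogue has at most $m$ distinct offers $(p_a,d_a,t_a)$, where $m\ge2$. One is the free exit $\varnothing=(0,0,0)$. The others are *genuine* and have $p_a\in(0,1]$ and $d_a\ge0$. Write $z_a=(p_a,-d_a)$.

A *target menu* $E$ is any subset containing the exit, shown at catalogue prices. A *calibration menu* $M$ is any such subset with arbitrary transfers, including a transfer on the exit.

**Response and outcome.** Types are iid from a law $F$ with a density on $(0,\infty)\times\mathbb R_+$. Each applicant sees one menu $M$ and chooses the offer $S$ that maximizes (1). Let $C_a(M)$ be the closed convex region in which $a$ is optimal, taken to be empty if $a$ is absent.

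Approval $T$ is an independent Bernoulli draw with mean $p_S$. If approved, the applicant defaults, $D=1$, with probability $q_S^M(\theta)$. The log records $(M,S,T,TD)$. A *world* specifies $F$ and the functions $q_a^M$.

**Assumption 1 (Approximate exclusion).** *If $M$ and $M'$ show offer $a$ at the same transfer, then $|q_a^M(\theta)-q_a^{M'}(\theta)|\le\eta$ for every $\theta$.*

We take $0<\eta\le1$. Exact exclusion means that these differences vanish.

**Objective.** The approval and default masses of a target are

$$A_E=\sum_{a\in E}p_aF(C_a(E)),\qquad B_E=\sum_{a\in E}p_a\int_{C_a(E)}q_a^E\,dF .$$

Its default rate is $B_E/A_E$ when $A_E>0$. With unit gains and losses, its value is $J_E=A_E-2B_E$, and its regret is $\max_{E'}J_{E'}-J_E$.

A *frozen* design draws all $N$ menus in advance. An *adaptive* design may use earlier records. A design is *$\varepsilon$-accurate* over a class of worlds if some estimators satisfy

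$$\max_E\max\{|\widehat A_E-A_E|,\ |\widehat B_E-B_E|\}\le\varepsilon$$

with probability at least $3/4$ in each world. The same event covers mixtures of target menus and any menu selected from the data.

### 2.2 Context effects that the log does not reveal

**Definition 1 (Ambiguous design).** *A design is $\varepsilon$-ambiguous if two worlds with the same $F$ satisfy Assumption 1 and the following conditions.*

1. *Their log laws are within total variation $1/4$ of each other and of the log law of a world with exact exclusion.*
2. *In each world, menus that give an offer the same choice region, up to $F$-null sets, give it the same default mass.*
3. *For some target $E$, the two values of $B_E$ differ by at least $4\varepsilon$.*
4. *For every target, the two regrets sum to at least $4\varepsilon$.*

By the two-point testing bound, any estimator of that $B_E$ errs by at least $2\varepsilon$ with probability at least $3/8$ in one of the worlds. An ambiguous design is therefore not $\varepsilon$-accurate. The same bound holds for the default rate and for the regret of any selection rule. Condition 2 makes every population contrast in the duplicate-menu test zero.

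**Theorem 1 (Lower bound with known uniform types).** *Let $\eta\le\varepsilon\le1/256$, and let $F$ be uniform on $[1,9]\times[0,1]$. There is a catalogue of at most $\varepsilon^{-3/2}$ offers for which every adaptive design with*

$$N\le\tfrac18\exp\!\big(c\,\eta/\varepsilon^{3/2}\big)$$

*is $\varepsilon$-ambiguous.*

The construction changes risk in a thin band around a random convex curve, with opposite signs on the two sides. A menu registers the change only where its choice boundary follows the curve. We take the curve to be an integrated random walk with $k\asymp\varepsilon^{-1/2}$ steps.

Any fixed boundary follows this walk for $O(1)$ steps, with an exponential tail. A small context effect can cancel that signal exactly. Yet some target menu follows the walk for all $k$ steps. Appendix A.2 gives the proof.

**Theorem 2 (Lower bound with unrestricted density).** *Let $\eta\le\varepsilon\le1/256$ and $m\ge2$. There is a catalogue of at most $m$ offers for which every frozen design with*

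$$N\le\tfrac18\exp\!\big(c\,m(\eta/\varepsilon)^{3/2}\big)$$

*is $\varepsilon$-ambiguous. If $\varepsilon^2\le c\eta$, the conclusion also holds for adaptive designs with a known type law.*

In particular, a context effect of order $(\log N/m)^{2/3}$ can cause constant error in a frozen log. Appendix A.3 hides the risk change near the corners of one target region. Neither hard catalogue uses subsidies, and all their genuine approval probabilities lie in $[3/8,1/2]$.

## 3 A Signed Estimator and Its Rates

### 3.1 From signed representations to uniform error

Fix a list of $L$ calibration menus and assign them independently and uniformly. For each target $E$, choose weights $w_{a,M}$. A weight may be nonzero only if $a\in E$ is genuine and $M$ shows $a$ at its catalogue transfer. The Horvitz–Thompson estimators are

$$\widehat A_E=\frac LN\sum_{i=1}^Nw_{S_i,M_i}T_i,\qquad \widehat B_E=\frac LN\sum_{i=1}^Nw_{S_i,M_i}T_iD_i .$$

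**Lemma 1 (Error of a signed representation).** *Suppose that, for every target, $\max|w_{a,M}|\le\lambda$ and*

$$\sum_{a\ne\varnothing}\Big\|\mathbf 1_{C_a(E)}-\sum_Mw_{a,M}\mathbf 1_{C_a(M)}\Big\|_{L^1(F)}\le\beta,\qquad \sum_{a,M}|w_{a,M}|F(C_a(M))\le\lambda .$$

*Under Assumption 1 and for $N\ge Lm$, with probability at least $3/4$ all estimation errors are at most*

$$\beta+\lambda\eta+C\lambda\sqrt{Lm/N}.$$

The design problem is thus to keep both the number of menus $L$ and the amplification $\lambda$ small.

### 3.2 Bounded type density

Call $F$ *$\kappa$-regular* if it is supported on a known compact convex set $\Theta$ and has density at most $\kappa/|\Theta|$. Here $|\Theta|>0$ denotes area, so $\kappa\ge1$.

**Theorem 3 (Upper bound with bounded density).** *Let $C\kappa\eta\le\varepsilon\le1$. Every catalogue has a frozen design that is $\varepsilon$-accurate over all $\kappa$-regular worlds satisfying Assumption 1, provided*

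$$N\ge(\kappa m/\varepsilon)^C\exp\!\big(C\kappa^{3/2}\eta/\varepsilon^{3/2}\big).$$

*The design shows only catalogue prices.*

We cut each choice boundary into $O(j)$ arcs, which costs bias $O(\kappa j\eta)$. The log contains $e^{O(b)}$ representative shapes for each possible position of an arc. This leaves approximation error $O(\kappa/(jb)^2)$. Taking $b\asymp\log N$ and balancing the two terms gives the following rate.

**Corollary 1 (Minimax error).** *Fix $\kappa\ge1$. Suppose*

$$\eta\le c,\qquad m\ge\eta^{-3/2},\qquad m^C\le N\le\exp(c\eta^{-1/2}).$$

*In the worst case over catalogues and supports, the best accuracy over $\kappa$-regular worlds satisfying Assumption 1 is*

$$\Theta\big((\eta/\log N)^{2/3}\big),$$

*with constants depending only on $\kappa$. This holds for both frozen and adaptive designs.*

Within this range, reducing the error by a large constant factor requires raising $N$ to a constant power. The order $\eta$ of the direct-basis guarantee is reached only when $\log N\asymp\eta^{-1/2}$.

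### 3.3 Unrestricted type density

Without a density bound, a region of tiny area may hold most applicants. We therefore use exact representations.

**Theorem 4 (Upper bound with unrestricted density).** *Let $C\eta\le\varepsilon\le1$. Every catalogue has a frozen design that is $\varepsilon$-accurate over all worlds satisfying Assumption 1, provided*

$$N\ge(m/\varepsilon)^C\exp\!\big(C\,m(\eta/\varepsilon)^{3/2}\log^{5/2}(\varepsilon/\eta)\big).$$

*The design shows only catalogue prices. Moreover, $N\ge(m/\eta)^C$ suffices for accuracy $C\eta m^{2/3}\log m$.*

To see the exponent, sort an offer's competitors by the slope of their indifference lines and form groups of size $\Delta$. Keep only the first and last boundary edge in each group. The resulting polygon has a signed representation of weight $O(m/\Delta)$.

The remaining correction lies in a space of dimension at most $m\Delta$. Optimal design represents it with weight $O(\sqrt{m\Delta})$. At $\Delta=m^{1/3}$, both weights are $O(m^{2/3})$. Planarity of the choice diagram then lets us sum over offers at logarithmic cost.

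### 3.4 When amplification disappears

**Proposition 1 (Error close to $\eta$ at polynomial cost).** *Under Assumption 1 and for $\zeta\in(0,1)$, a frozen design is $(\eta+\zeta)$-accurate in each of the following cases.*

1. *All catalogue transfers are zero, and $N\ge Cm^4/\zeta^2$.*
2. *The type law is $\kappa$-regular. Calibration may use finitely many extra offers whose vectors $z$ have a convex hull containing a disc of radius $r_0>0$ about each genuine $z_a$. The sample size satisfies $N\ge C'(\kappa m/\zeta)^C$, where $C'$ depends only on $\Theta$, $r_0$ and the extra offers.*

The second condition is a quantitative form of the bounded-cell condition of Anonymous (2027). For the catalogue in Theorem 1, four extra offers with $(p,d)\in\{\frac14,\frac34\}\times\{\frac12,\frac54\}$ satisfy it. No target uses these offers, but they reduce the cost of error $O(\eta)$ from exponential to polynomial.

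## 4 Related Work

**Strategic evaluation and menu queries.** Vo et al. (2026) introduce OPE under local disclosure. The priced model, signed Horvitz–Thompson moments, bounded cells, duplicate-menu test and bounded context dependence all come from Anonymous (2027). Our lower bounds are consistent with its Corollary 2 and show that the direct-basis hypothesis cannot be dropped. Castiglioni et al. (2026) learn multivariate distribution functions from one-bit queries, and Dai et al. (2026) connect pricing menus to interval queries. Our question concerns outcomes that depend on the query itself.

**Misspecification.** The closest general results are those of Du et al. (2020) and Lattimore et al. (2020). With $\nu$ linear features, the latter obtain amplification $O(\sqrt\nu)$ from few queries. They also give feature matrices that require $\exp(\Omega(\nu\eta^2/\varepsilon^2))$ queries. We borrow two ideas from this work: cancelling weak signals with the permitted misspecification, and bounding weights by optimal design.

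Their hard matrices come from the Johnson–Lindenstrauss lemma and need not describe choice regions. One offer's regions can span a space of dimension of order $m^2$, so their upper bound gives amplification of order $m$. Theorems 2 and 4 replace this by $m^{2/3}$, up to logarithms, and cover all offers together.

**Geometric and probabilistic tools.** Identity (3) below is a planar Brianchon–Gram relation. The checkerboards in Appendix A.3 are the switching patterns of Ryser (1957). The occupation-time argument follows Khas'minskii (1959). Removing low-degree cells in rounds adapts an idea of Kirkpatrick (1983).

## 5 Conclusion and Discussion

Reuse across priced menus can magnify a small violation of exclusion. For large worst-case catalogues with bounded type density, a log of polynomial size turns $\eta$ into roughly $\eta^{2/3}$. Without the density bound, a frozen log can multiply $\eta$ by roughly $m^{2/3}$. Bounded cells protect against the first effect, in addition to their known benefit for variance.

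The lower bounds use discontinuous risks and adversarial context effects. They limit what Assumption 1 can guarantee and do not predict typical bias. Context affects only default in our model, and we make no claim about computation time. The logarithmic gap between Theorems 2 and 4 remains open, as do types of higher dimension.

## A Proofs of the Lower Bounds

### A.1 A common catalogue and a masking lemma

Both catalogues contain the exit and a focal offer $s=(\frac12,1,\frac12)$. Given a slope $\sigma\in[0,2]$ and an intercept $v\in[3,4]$, we may add the competitor

$$(p,d,t)=\big(\tfrac12-\rho,\ 1-\rho\sigma,\ \tfrac12-\rho v\big),$$

using a different $\rho\in(0,1/8]$ for each competitor. The utility advantage of $s$ is $\rho(V-\sigma\Gamma-v)$. We therefore identify the competitor with the line $V=\sigma\Gamma+v$. The exit corresponds to $V=2\Gamma+1$.

Changing transfers only translates these lines. Every calibration menu containing $s$ thus has $C_s(M)=\{V\ge g(\Gamma)\}$, where $g$ is a maximum of lines with slopes in $[0,2]$. Consequently,

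$$C_s(M)\text{ meets }[1,6]\times[0,1]\quad\Longrightarrow\quad C_s(M)\supseteq[8,9]\times[0,1]. \tag{2}$$

Let a random index $\omega$ determine a type law $F_\omega$ and a function $\chi_\omega$ with $|\chi_\omega|\le1/4$. Put

$$\Psi_\omega(M)=\int_{C_s(M)}\chi_\omega\,dF_\omega .$$

Say that $M$ *exposes* $\omega$ if $|\Psi_\omega(M)|>\frac\eta2F_\omega(C_s(M))$.

**Lemma 2 (Masking).** *Let $\eta\le\varepsilon$. Suppose each fixed menu exposes $\omega$ with probability at most $\delta$. Suppose also that each $\omega$ has a target $E_\omega$ with $\Psi_\omega(E_\omega)\ge4\varepsilon$. Then every frozen design with $N\delta\le1/4$ is $\varepsilon$-ambiguous. If $F_\omega$ does not depend on $\omega$, the same holds for adaptive designs.*

*Proof.* Fix $\omega$. Set $e_M=\Psi_\omega(M)/F_\omega(C_s(M))$ if $M$ does not expose $\omega$ and the denominator is positive. Otherwise set $e_M=0$. Then $|e_M|\le\min\{\eta/2,1/4\}$.

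Define worlds $+$ and $-$ with type law $F_\omega$ by

$$q_s^M=\tfrac12\pm(\chi_\omega-e_M),\qquad q_a^M=\tfrac12\quad(a\ne s).$$

These are probabilities, and they satisfy Assumption 1. The number $e_M$ depends only on $C_s(M)$ up to null sets, which gives condition 2 of Definition 1. The null world has type law $F_\omega$ and all default probabilities equal to $1/2$.

If $M$ does not expose $\omega$, then $\int_{C_s(M)}(\chi_\omega-e_M)\,dF_\omega=0$. The record $(S,T,TD)$ then has the same law in all three worlds. We can therefore couple the three logs so that they agree until an exposing menu is shown.

Under either hypothesis on the design, the law of the menu sequence in the null world does not depend on $\omega$. The probability of ever showing an exposing menu, averaged over $\omega$, is thus at most $N\delta$. Fix an $\omega$ for which it is at most $1/4$. This gives condition 1.

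Let $G(E)=\Psi_\omega(E)$ if $E$ exposes $\omega$, and let $G(E)=0$ otherwise. Since $p_s=1/2$, the two worlds have

$$B_E=\tfrac12A_E\pm\tfrac12G(E),\qquad J_E=\mp G(E).$$

The target $E_\omega$ exposes $\omega$ because $4\varepsilon>\eta/2$. Hence $G(E_\omega)\ge4\varepsilon$, which gives condition 3. Also $G(\{\varnothing\})=0$. The two regrets of any $E$ are therefore at least $G(E)$ and $4\varepsilon-G(E)$, which gives condition 4. □

### A.2 Proof of Theorem 1

**Construction.** Let $k=\lfloor(256\varepsilon)^{-1/2}\rfloor\ge1$. Include every competitor with

$$\sigma\in\tfrac1{2k}\mathbb Z\cap[0,2],\qquad v\in\tfrac1{4k^2}\mathbb Z\cap[3,4].$$

The catalogue has $(4k+1)(4k^2+1)+2\le27k^3\le\varepsilon^{-3/2}$ offers.

Let $\omega=(\xi_1,\dots,\xi_k)$ have independent coordinates uniform on $[1,2]$. Define $f\in C^1[0,1]$ by $f(0)=4$, $f'(0)=0$ and $f''=\xi_i$ on $I_i=((i-1)/k,i/k)$. Then $4\le f\le5$ and $0\le f'\le2$. Set

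$$\chi_\omega(V,\Gamma)=\tfrac14\operatorname{sign}(V-f(\Gamma))\,\mathbf 1\{|V-f(\Gamma)|\le k^{-2}\}$$

for $\Gamma\in[0,1]$, and zero elsewhere. The type density is $1/8$. For a cell $\{V\ge g(\Gamma)\}$, integrating over $V$ gives

$$\Psi_\omega(M)=\frac1{32}\int_0^1\big(k^{-2}-|f-g|\big)_+\,d\Gamma .$$

**A target follows the curve.** Let $E_\omega$ contain $s$, the exit, and every competitor whose line is at most $f$ on $[0,1]$. The exit line is also below $f$, so this menu has $g\le f$.

Given $x\in[0,1]$, round $f'(x)$ down to a grid slope $\sigma=f'(x_0)$. Since $f''\ge1$, we have $0\le x-x_0\le1/(2k)$. The tangent at $x_0$ is therefore within $1/(4k^2)$ of $f$ at $x$.

Its intercept is $4-\int_0^{x_0}yf''(y)\,dy\in[3,4]$. Rounding the intercept down to the grid loses at most another $1/(4k^2)$. Hence $f-g\le1/(2k^2)$ on $[0,1]$, and

$$\Psi_\omega(E_\omega)\ge\frac1{64k^2}\ge4\varepsilon .$$

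**A fixed menu rarely follows it.** A menu without $s$ never exposes $\omega$. Fix any other menu, with boundary $g$, and put

$$Z_i=k\,\big|\{x\in I_i:|f(x)-g(x)|<k^{-2}\}\big|\in[0,1],\qquad Z=\sum_iZ_i .$$

The variable $Z_i$ is determined by $\xi_1,\dots,\xi_i$. Take $i\ge0$ and $x=(i+\tau)/k$ with $n=\lfloor\tau\rfloor\ge1$. Conditional on all coordinates except $\xi_{i+1},\dots,\xi_{i+n}$,

$$k^2f(x)=\text{constant}+\sum_{l=1}^n(\tau-l+\tfrac12)\,\xi_{i+l}.$$

The squared coefficients sum to at least $\sum_{l=0}^{n-1}(l+\frac12)^2\ge n^3/4$.

Every hyperplane section of a unit cube has volume at most $\sqrt2$ (Ball, 1986). Equivalently, $\sum_la_l\xi_l$ has density at most $\sqrt2/\|a\|_2$. The conditional probability that $|f(x)-g(x)|<k^{-2}$ is thus at most $6n^{-3/2}$. It follows that

$$\mathbb E\Big[\sum_{l>i}Z_l\ \Big|\ \xi_1,\dots,\xi_i\Big]\le1+6\sum_{n\ge1}n^{-3/2}<17 .$$

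When the partial sums of the $Z_i$ first exceed $r\ge0$, they are at most $r+1$. Markov's inequality at this stopping time gives $\mathbb P(Z>r+35)\le\frac12\mathbb P(Z>r)$. Hence $\mathbb P(Z>r)\le2\cdot2^{-r/35}$.

Finally, $0\le\Psi_\omega(M)\le Z/(32k^3)$. If $\Psi_\omega(M)\ne0$, then (2) gives $F(C_s(M))\ge1/8$. Exposure therefore requires $Z>2\eta k^3$, which has probability at most $2\exp(-c\eta/\varepsilon^{3/2})$. Lemma 2 completes the proof. □

### A.3 Proof of Theorem 2

Put $\Delta=\lceil23\sqrt{\varepsilon/\eta}\,\rceil$ and $k=\lfloor(m-2)/(2\Delta)\rfloor$. If $k=0$, then $m(\eta/\varepsilon)^{3/2}\le50$, and no positive $N$ satisfies the hypothesis when $c$ is small. Otherwise $k\ge m/(5\Delta)$.

**Construction.** For $l=1,\dots,2k$, let $\sigma_l=l/(2k+1)$. Include $\Delta$ competitors of slope $\sigma_l$, with distinct intercepts close to $4-\sigma_l^2/2$. These lines are nearly tangent to $V=4+\Gamma^2/2$. Group $i$ consists of the lines with slopes $\sigma_{2i-1}$ and $\sigma_{2i}$. It has $\Delta^2$ crossing points.

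Exact tangents with slopes $\sigma,\sigma'$ cross at height $(\sigma''-\sigma)(\sigma''-\sigma')/2$ above the tangent with slope $\sigma''$. For sufficiently close intercepts, each crossing point is therefore strictly above the exit line and all lines of other groups.

Now let $\sigma$ be any of the $2k+1$ available slopes, counting the exit. At a crossing point whose group does not use $\sigma$, the value $V-\sigma\Gamma$ is a combination of its two intercepts with nonzero coefficients. We choose the intercepts generically, so that for each $\sigma$ these values are all distinct.

Centre a small parallelogram at each crossing point, with sides parallel to its two lines. Choose the parallelograms disjoint, inside $[1,6]\times[0,1]$, and small enough that:

- each lies above the exit line and all lines of other groups;
- any line with an available slope meets at most one parallelogram from the groups that do not use that slope.

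On each parallelogram, define the checkerboard as the product of the signs of $V-\sigma\Gamma-v$ for its two lines.

The index $\omega$ chooses one parallelogram per group, independently and uniformly. The law $F_\omega$ puts mass $1/(2k)$ uniformly on each chosen parallelogram and mass $1/2$ uniformly on $[8,9]\times[0,1]$. Let $\chi_\omega$ be $32\varepsilon$ times the checkerboard on the chosen parallelograms, and zero elsewhere.

Let $E_\omega$ contain $s$, the exit and the $2k$ lines that define the chosen centres. Its focal cell contains exactly one positive quarter of each chosen parallelogram. Thus $\Psi_\omega(E_\omega)=4\varepsilon$.

**Exposure.** Fix a menu containing $s$. Its focal cell is cut out by at most one line of each available slope. Call a parallelogram *active* if its checkerboard has nonzero integral over this cell.

A single cut parallel to a side leaves integral zero. An active parallelogram must therefore meet a line whose slope is outside its group, or meet both lines with its own slopes. The first case covers at most $2k+1$ parallelograms. In the second case it contains the crossing of those two lines, which allows at most one per group. So at most $4k$ parallelograms are active.

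Let $Z$ count the chosen active parallelograms. It is a sum of independent Bernoulli variables, with

$$\mathbb EZ\le\frac{4k}{\Delta^2}\le\mu:=\frac{k\eta}{128\varepsilon}.$$

We have $|\Psi_\omega(M)|\le16\varepsilon Z/k$. If $Z>0$, then (2) gives $F_\omega(C_s(M))\ge1/2$. Exposure therefore requires $Z>2\mu$. By Chernoff's bound, this has probability at most

$$e^{-\mu/3}\le\exp\!\big(-c\,m(\eta/\varepsilon)^{3/2}\big).$$

Lemma 2 proves the claim for frozen designs.

For adaptive designs, put mass $1/(2k\Delta^2)$ on every parallelogram and multiply $\chi_\omega$ by $\Delta^2$. The type law no longer depends on $\omega$, and $\Psi_\omega$ is unchanged. The requirement $32\varepsilon\Delta^2\le1/4$ holds when $\varepsilon^2\le c\eta$. □

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 1

We have

$$\mathbb E\widehat B_E=\sum_{a,M}w_{a,M}\,p_a\int_{C_a(M)}q_a^M\,dF .$$

Replacing each $q_a^M$ by $q_a^E$ changes this by at most $\lambda\eta$. The result is within $\beta$ of $B_E$. Similarly, $|\mathbb E\widehat A_E-A_E|\le\beta$.

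Each applicant's score is bounded in absolute value by $L\lambda$. Its second moment is at most $L\sum w_{a,M}^2F(C_a(M))\le L\lambda^2$. Bernstein's inequality and a union bound over at most $2^m$ statistics finish the proof. □

### B.2 Chains and caps

Rotate coordinates to $(x,y)$ so that no indifference line between catalogue offers is vertical. Fix a genuine offer $a$. Its *competitors* are the offers $i$ with $z_i\ne z_a$. An offer with $z_i=z_a$ either empties the cell of $a$ or does not constrain it.

Each competitor imposes a *floor* $y\ge\ell_i(x)$ or a *ceiling* $y\le\ell_i(x)$. For a set $U$ of competitors, let $h_U$ indicate that all their constraints hold. Then $h_Uh_{U'}=h_{U\cup U'}$. If $U$ contains the exit, $h_U$ is the indicator of $C_a(\{a\}\cup U)$. We state everything for floors, since ceilings are symmetric.

A *chain* is a nonempty set of floors, each of which is strictly the highest of the set at some $x$. Nonempty subsets of chains are chains. We order a chain by slope, so its successive crossings move strictly to the right. At any fixed $x$, the heights of its floors therefore strictly increase and then strictly decrease, with at most one tie at the top.

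Write $\partial U$ for the first and last floors of a chain $U$, called its *ends*. Its *cap* is the indicator $\phi_U=h_{\partial U}-h_U$.

**Lemma 3 (Chain identities).** *For a chain $U=(i_1,\dots,i_r)$ with $r\ge2$,*

$$h_U=\sum_{l=1}^{r-1}h_{\{i_l,i_{l+1}\}}-\sum_{l=2}^{r-1}h_{\{i_l\}}. \tag{3}$$

*Cut any chain $U$ into consecutive runs $U_l$, and call $W=\bigcup_l\partial U_l$ its skeleton. For each $l$, let $U_l'$ be a chain with the same ends as $U_l$ such that $W\cup U_l'$ is a chain. Then*

$$h_{\bigcup_lU_l'}=h_W-\sum_l\phi_{U_l'}. \tag{4}$$

*In particular, (4) holds with $U_l'=U_l$.*

*Proof.* The floors violated at a point are consecutive. With $o_l=1-h_{\{i_l\}}$, this gives $1-h_U=\sum_lo_l-\sum_lo_lo_{l+1}$, which rearranges to (3).

Suppose $\phi_{U_l'}(x,y)=1$. Then some floor of $U_l'$ is strictly higher at $x$ than both ends. In the chain $W\cup U_l'$, heights must strictly increase up to the first end and strictly decrease after the last.

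Every highest floor of $W$ at $x$ thus belongs to $\partial U_l$. So the point satisfies all constraints in $W$, and it lies in the cap of no other run. Expanding $h_{\bigcup U_l'}=h_W\prod_l(1-\phi_{U_l'})$ gives (4). □

**Reduction of a cell to two chains.** Let $\Theta$ be a compact convex set or the whole plane. Suppose $P=\Theta\cap C_a(E)$ has nonempty interior. Offers for which it does not receive weight zero.

Choose a minimal set of competitors in $E$ that defines $P$ within $\Theta$. Each contributes a boundary segment of positive length. Its floors $U^-$ and ceilings $U^+$ therefore form chains, unless they are empty.

By Helly's theorem, any closed half-plane containing $P$ is implied by $\Theta$ together with at most two competitors in $E$. Apply this to the vertical supporting half-planes of $P$. We obtain at most four competitors that, within $\Theta$, force $x$ to lie in the projection of $P$.

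Over that projection, no point violates both a floor and a ceiling from $E$. Hence, for any set $Q\subseteq E$ of competitors containing these four,

$$\mathbf 1_{C_a(E)}=h_Q\,(h_{U^-}+h_{U^+}-1)\qquad\text{on }\Theta. \tag{5}$$

We always include the exit in $Q$. Expanding $h_{U^-}$ and $h_{U^+}$ in terms of other sets of competitors then represents the cell by menus at catalogue prices. Every cell used lies inside $\{h_Q=1\}$.

### B.3 Proof of Theorem 3 and Corollary 1

For integers $j,b\ge1$, we construct a representation with

$$L\le m^{13}e^{Cb},\qquad\lambda\le194\kappa j,\qquad\beta\le\frac{16\kappa}{(jb)^2}. \tag{6}$$

**The menus.** Convex subsets of a fixed bounded planar region have a Hausdorff $\delta$-net of size $\exp(O(\delta^{-1/2}))$ (Bronshtein, 1976). Hausdorff distance $\delta$ gives a symmetric difference of area $O(\delta)$, and all triangles are affinely equivalent. Thus the convex subsets of any triangle $H$ split into $e^{Cb}$ classes, within which symmetric differences have area at most $|H|/b^2$.

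For a chain $U$ with at least three floors, let $H(U)$ be the triangle spanned by three crossings: those of its first two floors, its last two floors, and its ends. By convexity, the cap of $U$ lies in $H(U)$. Its complement there is the convex set $H(U)\cap\{h_U=1\}$.

For every offer $a$ and every choice of the first two and last two floors, retain one catalogue chain from each class that contains such a complement. Do the same for ceilings. Log all menus $\{a\}\cup Q\cup U$ such that:

- $Q$ consists of the exit and at most eight other competitors;
- $U$ is a retained chain or has at most two members.

There are at most $m^{13}e^{Cb}$ such menus.

**Localizing a cell.** Fix $E$ and $a$, and let $P=\Theta\cap C_a(E)$. Take the two vertical supporting lines of $P$, and parallel supporting lines at the ends of a longest vertical chord. They bound a parallelogram of area at most $2|P|$.

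Applying Helly's theorem to its four sides gives a set $Q$ of the allowed size for which (5) holds and

$$F(h_Q=1)\le2\kappa|P|/|\Theta|. \tag{7}$$

**Cutting its boundary.** Map the parallelogram affinely onto the unit square, preserving the upward direction. On each floor of $U^-$, mark a point in the relative interior of its boundary segment.

Along the chain, the arclength position of the marked point and the angle of the floor both increase. Their ranges are at most $4$ and $\pi$. We can therefore cut the chain into at most $8j$ runs $U_l$, on each of which both quantities vary by at most $1/j$.

Runs with at most two floors have zero cap. For any other run, $H(U_l)$ lies in the triangle formed by the first and last marked points and the crossing of the ends. This triangle has base at most $1/j$ and an obtuse apex angle of at least $\pi-1/j$. Its area is at most $1/(2j^3)$. In the original coordinates, $|H(U_l)|\le|P|/j^3$.

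Replace each such run by its retained representative $U_l'$. By (4) for the original runs,

$$h_W-\sum_l\big(h_{\partial U_l}-h_{U_l'}\big)$$

approximates $h_{U^-}$ with Lebesgue $L^1$ error at most $8|P|/(jb)^2$. The skeleton has at most $16j$ floors. After expanding $h_W$ by (3), the total absolute weight is at most $32j+16j=48j$.

Treat $U^+$ in the same way and substitute into (5). The total absolute weight for offer $a$ is at most $97j$. The areas $|P|$ sum to at most $|\Theta|$ over offers. Together with (7) and the density bound, this proves (6).

**Parameters.** Put

$$n=\lceil7\sqrt{\kappa/\varepsilon}\,\rceil,\qquad j=\min\{n,\lfloor\varepsilon/(600\kappa\eta)\rfloor\},\qquad b=\lceil n/j\rceil .$$

Then $\beta\le\varepsilon/3$, $\lambda\eta\le\varepsilon/3$ and $b\le1+C\kappa^{3/2}\eta/\varepsilon^{3/2}$. By Lemma 1, $N\ge C(\kappa j)^2Lm/\varepsilon^2$ suffices. This proves Theorem 3.

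For the lower bound in Corollary 1, apply Theorem 1 with $\varepsilon=(c\eta/\log(8N))^{2/3}$. The hypotheses give $\eta\le\varepsilon\le1/256$ and $m\ge\varepsilon^{-3/2}$.

For the upper bound, apply Theorem 3 with $\varepsilon$ equal to a large multiple of $\kappa(\eta/\log N)^{2/3}$. Each of the two factors in its sample requirement is then at most $\sqrt N$. If this $\varepsilon$ exceeds one, the claim is trivial. □

### B.4 Proof of Theorem 4

We use the theorem of Kiefer and Wolfowitz (1960), in the form stated by Lattimore et al. (2020). A finite set spanning $\mathbb R^\nu$ carries a distribution $\pi$, supported on at most $\nu(\nu+1)/2$ points, such that $G=\sum_u\pi(u)uu^\top$ satisfies $v^\top G^{-1}v\le\nu$ for every member $v$.

Write $v=\sum_u\pi(u)(v^\top G^{-1}u)\,u$. By Cauchy–Schwarz, this combination of support points has total absolute weight at most $\sqrt\nu$.

**Lemma 4 (Representing caps).** *Let $\mathcal K$ be a family of chains drawn from at most $n$ floors. Suppose its members have common ends and it is closed under deleting other floors. There is a subfamily $\mathcal K_0$ of size at most $9n^3$, containing the chain of ends, whose caps represent every cap in $\mathcal K$ with total absolute weight at most $11n^{2/3}$.*

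*Proof.* The claim is trivial if the ends coincide. Otherwise, sort the floors by slope and cut them into at most $2n^{2/3}$ groups of size at most $\Delta=\lceil n^{1/3}\rceil$. The groups cut each $U\in\mathcal K$ into runs. Its skeleton $U^\circ$ belongs to $\mathcal K$ and has at most $4n^{2/3}$ floors.

Expand $h_{U^\circ}$ by (3) and multiply by $h_{\partial U}$. This represents $h_{U^\circ}$ with weight at most $8n^{2/3}$, using members of $\mathcal K$ with at most four floors. Put all such members in $\mathcal K_0$. There are at most $n^2$ of them.

By (4) and (3), each difference $h_U-h_{U^\circ}$ is spanned by the functions $h_{U'}$ with $U'$ a singleton or a pair inside one group. The differences therefore span a space of dimension $\nu\le n\Delta\le2n^{4/3}$.

Apply the Kiefer–Wolfowitz theorem to these differences. Add both chains of each supporting difference to $\mathcal K_0$. This adds at most $\nu(\nu+1)\le8n^3$ chains, and weight at most $2\sqrt\nu\le3n^{2/3}$.

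We have represented $h_U$ with weight at most $11n^{2/3}$, and the signed coefficients sum to one. Subtracting from $h_{\partial U}$ gives the same representation for caps. □

Fix an integer $n\in[1,m]$ and put $b=\lceil m/n\rceil$. We construct a representation with

$$L\le4m^{16}(2n)^{5b},\qquad\lambda=48n^{2/3}\log_2(12n),\qquad\beta=0. \tag{8}$$

**Representing all blocks at once.** For an offer $a$, sort its catalogue floors by slope into at most $b$ blocks of size at most $n$. The blocks cut a chain $U$ into runs $U_l$, with skeleton $W$.

Let $\mathcal K_l$ consist of the chains $U'$ in block $l$ that have the same ends as $U_l$ and make $W\cup U'$ a chain. This family depends only on $W$ and satisfies the hypotheses of Lemma 4. With $\mu=11n^{2/3}$, write

$$\phi_{U_l}=\sum_{U'\in\mathcal K_{l,0}}\gamma_{l,U'}\,\phi_{U'},\qquad\sum_{U'}|\gamma_{l,U'}|\le\mu .$$

Let the random chain $X_l$ equal $U'$ with probability $(\gamma_{l,U'})_+/\mu$, placing any remaining probability on $\partial U_l$. Define $Y_l$ in the same way from the negative parts. The cap of $\partial U_l$ is zero, so (4) gives

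$$h_U=h_W+\mu\big(\mathbb E\,h_{\bigcup_lX_l}-\mathbb E\,h_{\bigcup_lY_l}\big).$$

The total absolute weight is at most $1+2\mu\le23n^{2/3}$, whatever the number of blocks.

There are at most $(2n^2)^b$ skeletons and $(9n^3)^b$ unions for each. Hence at most $(2n)^{5b}$ sets of floors are used over all chains. Substituting into (5), with $\Theta=\mathbb R^2$, represents one cell exactly with weight at most $47n^{2/3}$.

**Summing over offers.** Consider the cells of $E$ with nonempty interior. Call two of them neighbours if they share a segment. This graph is planar, so its average degree is below six. Each cell is cut out by its neighbours.

If a genuine offer has at most $b$ neighbours, represent its cell by the single menu containing the offer, its neighbours and the exit. These cells are disjoint up to null sets, so together they contribute at most $1$ to $\sum|w_{a,M}|F(C_a(M))$. Over all targets, at most $m(em/b)^b\le m(en)^b$ such menus occur.

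Fewer than $6m/b\le6n$ genuine offers remain. Form the choice diagram of these offers alone. Their cells can only grow, and more than half have at most eleven neighbours. For each such offer $a$, put its current neighbours in a set $Q_a$. Remove these offers and repeat.

The process ends within $\log_2(12n)$ rounds. The regions $\{h_{Q_a}=1\}$ assigned in one round are cells of one diagram, so they have disjoint interiors. Add to each $Q_a$ the exit and the at most four competitors needed for (5). This only shrinks the regions. Thus, for every $F$ with a density,

$$\sum_aF(h_{Q_a}=1)\le\log_2(12n).$$

Use $Q=Q_a$ in (5). The weighted mass of all cells used is at most $1+47n^{2/3}\log_2(12n)\le\lambda$. There are at most $m^{16}$ pairs $(a,Q_a)$. Counting the sets of floors, the sets of ceilings, the empty set and the single-menu representations proves (8).

**Parameters.** Take the largest $n\le m$ for which $\lambda\eta\le\varepsilon/2$. It exists because $\varepsilon\ge C\eta$. If $n=m$, then $b=1$ and $L\le m^C$. Otherwise, with $R=\varepsilon/\eta$,

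$$c\,(R/\log R)^{3/2}\le n\le R^{3/2},\qquad b\log(2n)\le C\,mR^{-3/2}\log^{5/2}R .$$

In both cases $\lambda\le Cm$, and Lemma 1 gives the stated sample size. Taking $n=m$ and $N\ge Lm/\eta^2$ gives the final claim of the theorem. □

### B.5 Proof of Proposition 1

At zero prices, dividing (1) by $V$ shows that every choice region is an interval of $\alpha=\Gamma/V$. At most two competitors determine it. Log all menus with the exit and at most three other offers. Lemma 1 applies with $L\le m^3$, $\lambda=1$ and $\beta=0$. This proves the first part.

For the second part, implicit constants may depend on $\Theta$, $r_0$ and the extra offers. Let

$$G_a=\{\theta:(z_i-z_a)^\top\theta\le1\text{ for every extra offer }i\}.$$

This set lies in the disc of radius $1/r_0$ about the origin. It also contains a disc about the origin whose radius is bounded below independently of $a$.

Every set $\theta_0+rG_a$ with $r>0$ is a choice region of $a$ at its catalogue transfer. To obtain it, show $a$ with the extra offers at suitable transfers, and charge enough for the exit that its constraint does not bind.

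For small $r$, log these menus for all $\theta_0\in r^2\mathbb Z^2\cap\Theta$, so that $L=O(mr^{-4})$. For a target $E$, give weight $r^2/|G_a|$ to each menu with $\theta_0\in P=\Theta\cap C_a(E)$.

Every translate of $-rG_a$ contains $(1+O(r))|G_a|/r^2$ lattice points. The weighted sum of cells is therefore bounded. It differs from $\mathbf 1_P$ by $O(r)$ except within distance $O(r)$ of the boundary of $P$. That exceptional set has area $O(r)$ by convexity. Hence $\beta=O(\kappa mr)$.

The weights are nonnegative and at most one, so we may take $\lambda=1+\beta$. Choose $r$ to be a small multiple of $\zeta/(\kappa m)$ and apply Lemma 1. □
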